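\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Proving the Trilinear Minimax Relaxation Via the Intermediate Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R$ and $C$ be real $m\times n$ payoff matrices and let $\Delta=S_m\times S_n$, where $S_k$ is the unit simplex in $\mathbb{R}^k$. For $p=(x,y)\in\Delta$ and $\alpha\in S_2$, put $M[\alpha,p]=\alpha_1x^TRy+\alpha_2x^TCy$. Kalantari's {\it Trilinear Minimax Relaxation} (TMR) compares $\lambda^*=\min_\alpha\max_pM[\alpha,p]$ with $\lambda_*=\max_p\min_\alpha M[\alpha,p]$. Its conclusions include the following:

$\bullet$ $\lambda^*\geq\lambda_*$, and in every Nash Equilibrium some player receives at most $\lambda^*$.

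$\bullet$ $\lambda^*$ is the maximum, over probability distributions on the $mn$ cells, of the smaller of the two expected payoffs.

$\bullet$ $\lambda^*=\lambda_*$ exactly when a product distribution attains this maximum.

The original proof rests on linear programming duality. We prove all six parts of TMR from the existence of extrema on compact sets and one application of the intermediate value theorem to an explicit path of distributions. The proof needs no duality or separation theorem, no induction, no perturbation and no division into cases. For three or more players, the same distributions prove the multilinear version once the intermediate value theorem is replaced by a sum-of-squares argument due to Nikaid\^o.
\end{abstract}

\section{Introduction} \label{sec1}

The theory of finite games begins with two existence theorems. Write $S_k=\{u\in\mathbb{R}^k: u\geq0,\ \sum_iu_i=1\}$ and $\Delta=S_m\times S_n$. For a real $m\times n$ matrix $A$ and $p=(x,y)\in\Delta$, write $A[p]=A[x,y]=x^TAy$. The first theorem concerns zero-sum games.

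\begin{theorem}[\textnormal{von Neumann \cite{Von}}] \label{vN}
Every real $m\times n$ matrix $A$ satisfies
\[
\min_{y\in S_n}\max_{x\in S_m}A[x,y]=\max_{x\in S_m}\min_{y\in S_n}A[x,y].
\]
\end{theorem}

In the second, the players {\it Row} and {\it Column} have separate payoff matrices $R=(r_{ij})$ and $C=(c_{ij})$.

\begin{theorem}[\textnormal{Nash \cite{Nash}}] \label{Nash}
For all real $m\times n$ matrices $R$ and $C$, some $p_*=(x_*,y_*)\in\Delta$ satisfies
\[
R[x,y_*]\leq R[p_*],\quad C[x_*,y]\leq C[p_*],\quad \forall (x,y)\in\Delta.
\]
\end{theorem}

Such a $p_*$ is a {\it Nash Equilibrium}. The set $\Delta_*$ of Nash Equilibria is closed, hence compact. We never use Theorem \ref{vN}, and we use Theorem \ref{Nash} only so that a maximum over $\Delta_*$ makes sense.

Kalantari \cite{Kal} showed that one linear program bounds the payoff of the worse-off player in all Nash Equilibria at once. His main result, the {\it Trilinear Minimax Relaxation} (TMR), is Theorem \ref{TMR} below. The substance of it is that two linear programs have the same optimal value. His proof brings one of them to standard form, computes its dual, and invokes strong duality and complementary slackness.

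A quicker derivation applies Theorem \ref{vN} to the $mn\times2$ matrix with rows $(r_{ij},c_{ij})$. This is the familiar step of letting a team correlate its actions against an adversary, see \cite{Team,Basilico}. However, it only moves the difficulty, because TMR contains Theorem \ref{vN} for matrices with two columns (Remark \ref{rem1}). The proofs to compare with are therefore the complete proofs of that result.

Several short ones apply to all matrices. Loomis \cite{Loomis} uses induction on the size of the matrix and perturbs an optimal strategy; von Stengel \cite{VonS} gives a half-page account. Voorneveld \cite{Voor} runs Fourier--Motzkin elimination and keeps track of the multipliers, which has the merit of working over any ordered field. Nikaid\^o \cite{Nik} minimizes an integral of squared positive parts and differentiates it, an argument recently streamlined by Calder \cite{Calder}.

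Other arguments exploit having two columns, or reduce to that case. The textbook graphical method \cite{Owen} minimizes the upper envelope of a family of lines. It treats an interior minimum and the two endpoints separately, shows that lines of suitable slopes pass through the minimum, and solves for their mixture. Kneser \cite{Kneser} sets aside degenerate cases and compares two extremal ratios. The connectedness method of Wu \cite{Wu}, Jo\'o \cite{Joo} and Komiya \cite{Komiya} attaches a level set to each point of a segment. It shows first that each level set lies in one of two disjoint sets, and then that the choice between the two is locally constant.

The connectedness method is the closest to ours. We replace each level set by one explicit point of it, namely the distribution that weights every cell by the amount by which its weighted payoff exceeds the level. This point moves continuously, so neither of the two steps is needed, and the duality statement follows from the single inequality (\ref{key}). Endpoints, ties and the sign of the optimal value call for no separate treatment.

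Weights proportional to positive parts go back to Brown and von Neumann \cite{Brown} and Nash \cite{Nash}, and they also drive Nikaid\^o's proof. Passing from a family of convex sets to a continuous selection is a standard device in fixed point theory \cite{Browder}. Our contribution is to combine these ideas into the short proof below, which we have not seen in this form.

Section \ref{sec2} fixes the formulation, and Section \ref{sec3} states and proves TMR. The remaining sections are supplements: Section \ref{sec4} recovers the $O(mn)$ computation of an optimal solution, and Section \ref{sec5} treats any number of players.

\section{The Trilinear Formulation for Bimatrix Games} \label{sec2}

The definitions in this section follow \cite{Kal}. For $\alpha\in S_2$ and $p\in\Delta$, let
\[
M[\alpha,p]=\alpha_1R[p]+\alpha_2C[p],\qquad
\lambda^*=\min_{\alpha\in S_2}\max_{p\in\Delta}M[\alpha,p],\qquad
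\lambda_*=\max_{p\in\Delta}\min_{\alpha\in S_2}M[\alpha,p].
\]
One may think of $\alpha$ as the mixed strategy of an adversary who decides which of the two players is paid. Every maximum and minimum below is that of a continuous function on a nonempty compact set, or reduces to one, and so is attained.

\subsection{Strategies Under Correlated Actions}

Let $\Omega$ be the set of nonnegative $m\times n$ matrices $Q=(q_{ij})$ whose entries sum to $1$. Put
\[
\widehat R[Q]=\sum_{i,j}r_{ij}q_{ij},\qquad \widehat C[Q]=\sum_{i,j}c_{ij}q_{ij},\qquad
\widehat M[\alpha,Q]=\alpha_1\widehat R[Q]+\alpha_2\widehat C[Q].
\]
A profile $p=(x,y)$ gives the {\it product distribution} $Q_p=xy^T\in\Omega$, for which $\widehat R[Q_p]=R[p]$ and $\widehat C[Q_p]=C[p]$. Define
\[
L(Q)=\min\{\widehat R[Q],\widehat C[Q]\},\qquad U(\alpha)=\max_{i,j}\,(\alpha_1r_{ij}+\alpha_2c_{ij}).
\]
The number $\widehat M[\alpha,Q]$ is a weighted average of the terms defining $L(Q)$, and also of the terms defining $U(\alpha)$. Hence
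\begin{equation} \label{weak}
L(Q)\leq\widehat M[\alpha,Q]\leq U(\alpha),\quad \forall \alpha\in S_2,\ Q\in\Omega.
\end{equation}
Given $Q$, the first inequality is tight at a vertex of $S_2$. Given $\alpha$, the second is tight at $Q_p$ for a pure profile $p$. Thus
\begin{equation} \label{values}
\lambda^*=\min_{\alpha\in S_2}U(\alpha),\qquad \lambda_*=\max_{p\in\Delta}L(Q_p).
\end{equation}

\subsection{The Pair of Linear Programs}

Minimizing $U$ over $S_2$ and maximizing $L$ over $\Omega$ are, respectively, the linear programs
\begin{align*}
{\rm (LP)}\qquad&\min\{\delta:\ \alpha_1r_{ij}+\alpha_2c_{ij}\leq\delta\ \ \forall i,j,\quad \alpha\in S_2\},\\
{\rm (DLP)}\qquad&\max\{\lambda:\ \widehat R[Q]\geq\lambda,\quad \widehat C[Q]\geq\lambda,\quad Q\in\Omega\}.
\end{align*}
We therefore call a minimizer of $U$ optimal for (LP), and a maximizer of $L$ optimal for (DLP). The two programs form a primal-dual pair by the usual rule: $q_{ij}$ is the multiplier of the $(i,j)$ constraint, $\lambda$ is that of $\alpha_1+\alpha_2=1$, and the variables $\alpha_1,\alpha_2,\delta$ give the constraints $\widehat R[Q]\geq\lambda$, $\widehat C[Q]\geq\lambda$, $\sum q_{ij}=1$. We do not assume that their values agree.

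\section{A Direct Proof of the Trilinear Minimax Relaxation} \label{sec3}

\begin{theorem} \label{TMR} {\bf (Trilinear Minimax Relaxation \cite[Theorem 3]{Kal})}
Let $R$ and $C$ be real $m\times n$ matrices. Let $\alpha^*$ be any optimal solution of (LP) and $Q^*$ any optimal solution of (DLP).

(I) $\lambda^*\geq\lambda_*$.

(II) Both programs have optimal value $\lambda^*$, and $\lambda^*=\widehat M[\alpha^*,Q^*]$.

(III) For all $\alpha\in S_2$ and $p\in\Delta$,
\[
M[\alpha^*,p]\leq\widehat M[\alpha^*,Q^*]\leq\widehat M[\alpha,Q^*].
\]

(IV) The Nash Equilibria satisfy
\[
\max_{p_*\in\Delta_*}\min\{R[p_*],C[p_*]\}\leq\lambda^*=\min\{\widehat R[Q^*],\widehat C[Q^*]\}.
\]

(V) If both components of $\alpha^*$ are positive, then $\lambda^*=\widehat R[Q^*]=\widehat C[Q^*]$.

(VI) $\lambda^*=\lambda_*$ if and only if $Q_{p^*}=x^*{y^*}^T$ is optimal for (DLP) for some $p^*=(x^*,y^*)\in\Delta$. For such a $p^*$ we have $R[p^*]=\widehat R[Q_{p^*}]$, $C[p^*]=\widehat C[Q_{p^*}]$ and
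\[
\max_{p_*\in\Delta_*}\min\{R[p_*],C[p_*]\}\leq\lambda^*=\min\{R[p^*],C[p^*]\}.
\]
\end{theorem}

\begin{proof}
Let $v=L(Q^*)=\max_\Omega L$. We claim $\lambda^*\leq v$. If not, then $U(t,1-t)>v$ for every $t\in[0,1]$ by (\ref{values}), so the numbers
\[
w_{ij}(t)=\max\{t\,r_{ij}+(1-t)c_{ij}-v,\ 0\}
\]
are never all zero. Dividing them by their sum gives a continuous path $Q(t)$ in $\Omega$. Since $Q(t)$ puts weight only on cells with $t\,r_{ij}+(1-t)c_{ij}>v$,
\begin{equation} \label{key}
t\,\widehat R[Q(t)]+(1-t)\,\widehat C[Q(t)]\ >\ v\ \geq\ \min\{\widehat R[Q(t)],\widehat C[Q(t)]\}.
\end{equation}
Comparing the two ends of (\ref{key}), we see that $\widehat R[Q(t)]-\widehat C[Q(t)]$ is negative at $t=0$, positive at $t=1$, and never zero. This contradicts the intermediate value theorem and proves the claim.

By (\ref{weak}) we also have $v\leq U(\alpha^*)=\lambda^*$. So $L(Q^*)=\lambda^*=U(\alpha^*)$, and (\ref{weak}) now gives
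\begin{equation} \label{chain}
L(Q)\leq\widehat M[\alpha^*,Q]\leq\lambda^*\leq\widehat M[\alpha,Q^*],\quad \forall \alpha\in S_2,\ Q\in\Omega.
\end{equation}

(I): Take $Q=Q_p$ in (\ref{chain}) and maximize over $p$.

(II): The optimal values are $U(\alpha^*)=\lambda^*$ and $L(Q^*)=\lambda^*$. Take $Q=Q^*$ and $\alpha=\alpha^*$ in (\ref{chain}).

(III): Take $Q=Q_p$ in (\ref{chain}) and use (II).

(IV): Take $Q=Q_{p_*}$ in (\ref{chain}). The equality is $\lambda^*=L(Q^*)$.

(V): By (II), $\alpha_1^*(\widehat R[Q^*]-\lambda^*)+\alpha_2^*(\widehat C[Q^*]-\lambda^*)=0$. By (IV) both terms are nonnegative, so both vanish.

(VI): The maximum of $L$ over $\Omega$ is $\lambda^*$, and its maximum over product distributions is $\lambda_*$. They are equal exactly when a product distribution maximizes $L$ over $\Omega$. The rest is the definition of $Q_{p^*}$ and (IV) with $Q^*=Q_{p^*}$.
\end{proof}

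\begin{remark} \label{rem1}
When $n=1$, every $Q\in\Omega$ is a product distribution, so (VI) gives $\lambda^*=\lambda_*$. This is Theorem \ref{vN} for the arbitrary $m\times2$ matrix with columns $R$ and $C$. Any proof of TMR must therefore prove or quote that case of the minimax theorem. Above, it is proved in the first paragraph.
\end{remark}

\section{Optimal Solutions of TMR} \label{sec4}

In \cite{Kal} it is noted that TMR can be solved in $O(mn)$ time, and shown that (DLP) has an optimal solution with at most two positive entries when $\lambda^*\neq0$. Both facts follow from Theorem \ref{TMR}, with no condition on $\lambda^*$.

\begin{theorem} \label{two}
Let $R$ and $C$ be real $m\times n$ matrices, let $\alpha^*$ be optimal for (LP), and let
\[
I^*=\{(i,j):\ \alpha_1^*r_{ij}+\alpha_2^*c_{ij}=\lambda^*\}.
\]
Choose a cell of $I^*$ where $r_{ij}-c_{ij}$ is largest and one where it is smallest. Then some optimal solution of (DLP) vanishes outside these cells.
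\end{theorem}

\begin{proof}
Let $Q^*$ be optimal. Since $\widehat M[\alpha^*,Q^*]=\lambda^*=U(\alpha^*)$, it vanishes outside $I^*$. Hence some $Q\in\Omega$ supported on the chosen cells has the same value of $\widehat R-\widehat C$ as $Q^*$. It also has the same value of $\alpha_1^*\widehat R+\alpha_2^*\widehat C$, namely $\lambda^*$. These two values determine $\widehat R$ and $\widehat C$, because $\alpha_1^*+\alpha_2^*=1$. Thus $L(Q)=L(Q^*)$.
\end{proof}

\begin{remark}
Megiddo \cite{Megiddo} solves a linear program with two variables and $k$ constraints in $O(k)$ arithmetic operations and comparisons. With $\alpha=(t,1-t)$, this gives $\alpha^*$ and $\lambda^*$ in $O(mn)$ such operations. A scan of the cells finds the two in Theorem \ref{two}, and maximizing $L$ over their mixtures takes a constant number of further operations.
\end{remark}

\begin{example}
We follow the path $Q(t)$ in a game taken from \cite{Kal}:
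\[
R=\begin{bmatrix}7&1\\1&2\end{bmatrix},\qquad C=\begin{bmatrix}3&1\\1&4\end{bmatrix}.
\]
First use the level $v=3$, which is too low. Then $w_{11}=4t$, $w_{22}=\max\{1-2t,0\}$ and $w_{12}=w_{21}=0$, so the path exists on all of $[0,1]$. The two payoffs meet at $t=1/10$, where $Q(t)={\rm diag}(1/3,2/3)$ gives each player $11/3>3$. At the level $v=11/3$ the path breaks, since all the weights vanish at $t=1/6$. Hence $\lambda^*=11/3$ and $\alpha^*=(1/6,5/6)$.

Here $I^*$ is the diagonal, so (V) shows that ${\rm diag}(1/3,2/3)$ is the only optimal $Q^*$. It has rank two, and (VI) gives $\lambda^*>\lambda_*$.
\end{example}

\section{Multilinear Minimax Relaxation for Any Number of Players} \label{sec5}

Let there be $N\geq2$ players, where player $s$ has $n_s$ actions and a real payoff $a^s_k$ at each pure profile $k=(k_1,\dots,k_N)$. Now $\Delta=S_{n_1}\times\dots\times S_{n_N}$, and $\Omega$ is the set of probability distributions $Q=(q_k)$ on pure profiles. For $p=(p^1,\dots,p^N)\in\Delta$, the product distribution $Q_p$ has entries $p^1_{k_1}\cdots p^N_{k_N}$. For $\alpha\in S_N$, put
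\[
\widehat A_s[Q]=\sum_ka^s_kq_k,\qquad b_k(\alpha)=\sum_s\alpha_sa^s_k,\qquad
\widehat M[\alpha,Q]=\sum_s\alpha_s\widehat A_s[Q].
\]
Write $A_s[p]=\widehat A_s[Q_p]$ and $M[\alpha,p]=\widehat M[\alpha,Q_p]$, and define $\lambda^*$ and $\lambda_*$ as before, with $S_N$ in place of $S_2$. The program (LP) minimizes $U(\alpha)=\max_kb_k(\alpha)$, and (DLP) maximizes $L(Q)=\min_s\widehat A_s[Q]$. The set $\Delta_*$ of Nash Equilibria is again nonempty \cite{Nash} and compact. The following result is stated in \cite{Kal} for $N=3$.

\begin{theorem} \label{MMR} {\bf (Multilinear Minimax Relaxation)}
In any such game, let $\alpha^*$ and $Q^*$ be optimal for (LP) and (DLP).

(I) $\lambda^*\geq\lambda_*$.

(II) Both programs have optimal value $\lambda^*$, and $\lambda^*=\widehat M[\alpha^*,Q^*]$.

(III) $M[\alpha^*,p]\leq\widehat M[\alpha^*,Q^*]\leq\widehat M[\alpha,Q^*]$ for all $\alpha\in S_N$ and $p\in\Delta$.

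(IV) $\max_{p_*\in\Delta_*}\min_sA_s[p_*]\leq\lambda^*=\min_s\widehat A_s[Q^*]$.

(V) If $\alpha_s^*>0$, then $\widehat A_s[Q^*]=\lambda^*$.

(VI) $\lambda^*=\lambda_*$ if and only if $Q_{p^*}$ is optimal for (DLP) for some $p^*\in\Delta$. In that case $\lambda^*=\min_sA_s[p^*]$.
\end{theorem}

\begin{proof}
Relations (\ref{weak}) and (\ref{values}) hold for the same reasons as before. In the proof of Theorem \ref{TMR}, only the claim $\lambda^*\leq v=\max_\Omega L$ depended on having two players. We prove it by the method of Nikaid\^o \cite{Nik}.

Let $w_k(\alpha)=\max\{b_k(\alpha)-v,0\}$, and let $\alpha$ minimize the continuously differentiable function $\sum_kw_k(\alpha)^2$ over $S_N$. Its derivative toward each vertex of $S_N$ is nonnegative, that is,
\[
\sum_kw_k(\alpha)\big(a^s_k-b_k(\alpha)\big)\geq0,\quad s=1,\dots,N.
\]
If the $w_k(\alpha)$ are not all zero, dividing by their sum gives $Q\in\Omega$ with $\widehat A_s[Q]\geq\widehat M[\alpha,Q]$ for all $s$. Also $\widehat M[\alpha,Q]>v$, since $Q$ puts weight only where $b_k(\alpha)>v$. Then $L(Q)>v$, which is impossible. So all $w_k(\alpha)$ vanish, and $\lambda^*\leq U(\alpha)\leq v$.
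\end{proof}

\section*{Final Remarks}

All six parts of TMR are readings of the chain (\ref{chain}), and one observation suffices to establish that chain. If every weighting of the two players leaves some cell above a level $v$, then weighting the cells by their excess gives a path of distributions. It pays Column more than $v$ at the start, Row more than $v$ at the end, and at least one of them more than $v$ throughout. Somewhere it must pay both more than $v$. This use of the interval $[0,1]$ is particular to two players. With more players the same weights work, at the cost of one differentiation.

\end{document}
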